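# Consistency and Distribution: Bentham and Rawls Foundations for Every Finite Symmetric Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzalez and Pnevmatikos (2023) derive the Bentham and Rawls solutions from consistency under uncertainty when all agents consume the same public alternative. We solve the corresponding problem for private consumption, with finitely many outcomes and unrestricted cardinal utilities over one's own outcome. On every symmetric feasible set, *Nonemptiness*, *Anonymity*, *Weak Unanimity*, *Continuity* and *Resolvability* lead to the Bentham solution under consistency with mixtures, and to the closure of leximin under consistency with worst cases. No social ordering or independence axiom is assumed. Without symmetry, *Nonemptiness*, *Unanimity*, *Continuity* and an exact form of mixture consistency characterize weighted utilitarianism whenever the graph of conflicts between agents is connected. They fail to do so when four agents share two identical objects.

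**Keywords:** utilitarianism, leximin, consistency, constrained allocation

**JEL Classification:** D63, D71

## 1 Introduction

Utilitarians and egalitarians disagree above all about who should receive what. The classical foundations of their criteria, such as Harsanyi (1955), Hammond (1976) and d'Aspremont and Gevers (1977), assume that society has a transitive ranking of the alternatives. Myerson (1981) works with choices, but takes sets of utility vectors as primitives.

Gonzalez and Pnevmatikos (2023) need neither assumption. In the spirit of Brandl and Brandt (2019), they fix the alternatives and ask that a decision taken in each of two states of the world also be taken before the state is known. Together with standard axioms, this gives the Bentham solution when agents evaluate uncertainty by expectations, and the Rawls solution when they evaluate it by worst cases.

Their alternatives are public: exchanging the utilities of two agents leaves the decision unchanged. Both proofs depend on this, since they combine permuted copies of a profile until all agents agree. When goods are distributed, exchanging two agents' utilities should also exchange their shares, and the argument stops at its first step.

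This article shows that consistency nevertheless determines the distribution. Each agent has an arbitrary utility function over finitely many personal outcomes, and a fixed constraint says which combinations of outcomes are feasible. We obtain three characterizations.

1. On every symmetric constraint, five common axioms and *Objective Expected Consistency* characterize the Bentham solution (Theorem 1). This covers house allocation, assignment to schools with capacities, allocation of bundles, task sharing and public decisions.
2. On the same constraints, the same five axioms and *Minimum Consistency* characterize the closure of leximin (Theorem 2). Thus the lexical form of Rawls's principle follows from a list of axioms that includes Continuity.
3. On an arbitrary constraint, call two agents rivals if they can make incompatible demands. If the rivalry graph is connected, then Nonemptiness, Unanimity, Continuity and *Exact Expected Consistency* characterize weighted utilitarianism (Theorem 3). This covers marriage and roommate problems in which agents may stay single and the graph of admissible pairs is connected.

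Some condition on the constraint is needed in Theorem 3. When identical objects are distributed, its axioms admit solutions that maximize a biased Nash product and are not utilitarian for any weights (Proposition 2).

### Illustrative example

Ann, Bob and Carl must be assigned to an office, a desk and an attic, one person to each. With agents in rows and places in columns, their utilities are

$$u=\begin{bmatrix}9&3&0\\5&2&0\\0&0&1\end{bmatrix}.$$

The Bentham solution gives Ann the office, Bob the desk and Carl the attic. If Ann and Bob exchange utilities, an anonymous solution exchanges their places. The two profiles then need not share a selected assignment, so consistency says nothing directly about their average.

Maximin sends Carl to the attic and is indifferent about the rest, even after small changes in $u$. The solution of Theorem 2 compares two assignments by looking only at the agents who move. It gives Bob the office, since $3\wedge5>9\wedge2$.

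Apart from Gonzalez and Pnevmatikos, the closest work is that of Root and Ahn (2020), who study ordinal strategy-proof mechanisms under arbitrary constraints. We borrow their model of feasibility and their idea of freezing all agents but two. Our use of separating hyperplanes and of cycles of three alternatives goes back to Young (1975) and Roberts (1979); see also Gilboa and Schmeidler (2003). Roberts derives affine maximization from incentive compatibility when utilities over social alternatives are unrestricted. Versions for private consumption, by Lavi, Mu'alem and Nisan (2003) and Nath and Sen (2015), add independence or non-bossiness axioms and concern particular classes of environments. To our knowledge, neither the Bentham solution nor leximin has previously been characterized by consistency on every finite symmetric constraint.

**Structure of the article:** Section 2 presents the model and the axioms. Section 3 contains the results and their proofs. Section 4 concludes.

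## 2 Preliminaries

### 2.1 Definitions and notations

Let $N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite set $X_i$ of *outcomes*. The *alternatives* form a nonempty set $S\subseteq\prod_iX_i$, in which every outcome occurs. The set of profiles is $\mathcal U=\prod_i\mathbb R^{X_i}$. We write $u_i(s)$ for $u_i(s_i)$, use $\wedge$ for the minimum, and put

$$D(a,b)=\{i:a_i\ne b_i\}.$$

The set $S$ is *symmetric* if all $X_i$ equal one set $X$ and $S$ is invariant under permutations of coordinates. The *public* problem is $S=\{(x,\dots,x):x\in X\}$.

A *solution* is a correspondence $\varphi:\mathcal U\rightrightarrows S$. For positive weights $\lambda$, put

$$B_\lambda(u)=\operatorname*{argmax}_{s\in S}\sum_i\lambda_iu_i(s).$$

The *Bentham solution* $B$ has equal weights. The *lexical Rawls solution* is

$$L(u)=\Big\{a\in S:\bigwedge_{i\in D(a,b)}u_i(a)\ge\bigwedge_{i\in D(a,b)}u_i(b)\ \text{ for all }b\in S\setminus\{a\}\Big\}.$$

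In the public problem, $L$ is maximin. In general it contains every leximin optimum, because unaffected agents cancel in a leximin comparison. When the numbers $u_i(x)$ are all distinct, $L(u)$ is a singleton, and so coincides with leximin.

### 2.2 Common axiomatic properties

Theorems 1 and 2 share the following five axioms.

**Nonemptiness:** $\varphi(u)\neq\emptyset$ for all $u$.

**Anonymity** (for symmetric $S$): If $a\in\varphi(u)$ and $\sigma$ is a permutation of $N$, then $(a_{\sigma(i)})_i\in\varphi((u_{\sigma(i)})_i)$.

**Weak Unanimity:** If $a\in S$ and each $a_i$ is the unique maximizer of $u_i$, then $\varphi(u)=\{a\}$.

**Continuity:** Each set $C_a=\{u:a\in\varphi(u)\}$ is closed.

**Resolvability:** Each $C_a$ is contained in the closure of $O_a=\{u:\varphi(u)=\{a\}\}$.

The last axiom, adapted from voting theory (Tideman, 1987), says that an arbitrarily small change of utilities can break a tie in favor of any tied alternative. Gonzalez and Pnevmatikos do without it, but Section 3.5 shows that it is needed with private consumption.

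We use their two consistency axioms.

**Objective Expected Consistency:** $\varphi(u)\cap\varphi(v)\subseteq\varphi(pu+(1-p)v)$ for all $u,v$ and $p\in(0,1)$.

**Minimum Consistency:** $\varphi(u)\cap\varphi(v)\subseteq\varphi(u\wedge v)$ for all $u,v$, the minimum being taken coordinatewise.

On symmetric $S$, both $B$ and $L$ satisfy the common axioms. For Resolvability, add $\varepsilon>0$ to every $u_i(a_i)$: all comparisons in favor of $a$ become strict. This also shows that the graph of $L$ is the closure of the graph of leximin. The inequalities defining $B$ are preserved by mixtures, and those defining $L$ by minima. Hence only sufficiency remains to be proved in Theorems 1 and 2.

Let $K_a$ be the set of profiles at which every $a_i$ maximizes $u_i$.

**Lemma 1.** *Let $\varphi$ satisfy Nonemptiness, Weak Unanimity, Continuity, Resolvability and one of the two consistency axioms.*

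*(i) $O_a$ is the interior of $C_a$, the union of the sets $O_a$ is dense, and $K_a\subseteq C_a$.*

*(ii) Let $v\le u$, with $v_i(a)=u_i(a)$ for all $i$. If $u$ belongs to $C_a$ (resp. $O_a$), then so does $v$. Under Minimum Consistency, the equality $v_i(a)=u_i(a)$ is not needed for agents $i$ such that $a_i$ is the unique maximizer of $v_i$.*

*(iii) If $a\in\varphi(u)$, then no $b\ne a$ satisfies $u_i(b)>u_i(a)$ for all $i\in D(a,b)$.*

*Proof.* (i) The set $O_a$ is the complement of $\bigcup_{b\ne a}C_b$, so it is open. If $u$ is interior to $C_a$ and $b\in\varphi(u)$, then $O_b$ meets $C_a$, so $b=a$. Density follows from Resolvability, and $K_a\subseteq C_a$ from Weak Unanimity and Continuity.

(ii) Under Objective Expected Consistency, mix $u$ and $(v-u)/\varepsilon\in K_a$ with weights $1-\varepsilon$ and $\varepsilon$, and let $\varepsilon\to0$. Under Minimum Consistency, $v=u\wedge v'$, where $v'\in K_a$ is obtained from $v$ by replacing each $v_i(a_i)$ with $\max v_i$. For $O_a$, apply the result to $u+\delta$ and $v+\delta$ for all small vectors $\delta$.

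(iii) Otherwise, lower every outcome of each agent $i$ other than $a_i,b_i$ below both. By (ii), $a$ remains selected, while Weak Unanimity selects only $b$. ∎

Under Minimum Consistency, we shall also use Lemma 1 and Proposition 1 when utilities are confined to an open interval and some outcomes occur in no alternative. Both proofs cover this case as written.

## 3 Main results

We first exclude local dictators between two agents. We then study what happens when the utilities of all other agents are frozen, and return from these two-agent problems to the whole society.

### 3.1 An impossibility result

Suppose that outcome $x$ for agent 1 is incompatible with what $b$ gives to agent 2. The next result says that agent 1 cannot block $b$ merely by preferring $x$.

**Proposition 1.** *Let $n=2$, let $S$ be symmetric, and let $\varphi$ satisfy the five common axioms and one of the two consistency axioms. If $b\in S$ and $(x,b_2)\notin S$, then some $u\in O_b$ satisfies $u_1(x)>u_1(b)$.*

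*Proof.* **Step 1.** *There are $c\in S$ and $u\in O_c$ with $u_1(x)>u_1(c)$.*

Suppose not. By Resolvability and Anonymity, each agent always receives an outcome at least as good as $x$. In particular, $(x,x)\in S$.

Let $Z=\{z:(x,z)\notin S\}$. Let $f$ rank $Z$ strictly above $x$, and $x$ strictly above the rest. If $x$ is the unique maximizer of $g$, then $\varphi(g,f)=\{(x,x)\}$. By Continuity, $(x,x)\in\varphi(g,f)$ also holds for a constant $g>\max f$. Anonymity and consistency give $(x,x)\in\varphi(h,h)$, where $h=(f+g)/2$ or $h=f\wedge g$. In both cases $h$ ranks outcomes as $f$ does. By Lemma 1(iii), $S\cap(Z\times Z)=\emptyset$.

Put $y=b_2\in Z$ and $z=b_1$. Then $(y,z)\in S$, and $x,y,z$ are distinct. Let $v$ rank $y$ first and $z$ second, strictly. Obtain $v'$ from $v$ by raising $x$ strictly between them.

At $(v',v)$, agent 1 receives $x$ or $y$, so agent 2 cannot receive $y$. Lemma 1(iii) gives $\varphi(v',v)=\{(y,z)\}$. Lemma 1(ii) then gives $\varphi(v,v)=\{(y,z)\}$, contradicting Anonymity.

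**Step 2.** *We can replace $c$ by $b$.*

By lowering other outcomes, assume that $u_1$ ranks $x$ first and $c_1$ second, and that $u_2$ ranks $c_2$ first, all strictly. Note that $b_1\neq x$. If $b_1\ne c_1$, raise $u_1(b_1)$ strictly between $u_1(c_1)$ and $u_1(x)$. If $b_2\ne c_2$, raise $u_2(b_2)$ above $u_2(c_2)$. Call the new profile $u'$, and let $d\in\varphi(u')$.

If $d_1=x$, then $d_1\ne b_1$ and $d_2\ne b_2$. Lemma 1(ii) then gives $d\in\varphi(u)=\{c\}$, although $c_1\ne x$. Thus $d_1\ne x$, and Lemma 1(iii) forces $d=b$. ∎

### 3.2 Axiomatic characterization of Bentham solution

In this subsection, $\varphi$ satisfies Nonemptiness, Weak Unanimity, Continuity, Resolvability and Objective Expected Consistency. Symmetry is not used before Theorem 1.

**Lemma 2.** *For distinct $a,b\in S$, there is a nonzero linear form*

$$\ell^{ab}(u)=\sum_{i\in D(a,b)}w^{ab}_i\big(u_i(a)-u_i(b)\big),\qquad w^{ab}=w^{ba}\ge0,$$

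*such that $C_a=\{u:\ell^{ab}(u)\ge0\text{ for all }b\ne a\}$.*

*Call $a$ and $b$ adjacent if $\ker\ell^{ab}$ cuts some open ball into two open halves, one in $O_a$ and one in $O_b$. If $w^{ab}$ is proportional to $(\lambda_i)_{i\in D(a,b)}$ for all adjacent pairs, then $\varphi=B_\lambda$.*

*Proof.* Separate the disjoint open convex sets $O_a$ and $O_b$. Since $0\in C_a\cap C_b$, we obtain a nonzero linear form $\ell^{ab}=-\ell^{ba}$ that is nonnegative on $C_a\supseteq K_a$ and nonpositive on $C_b\supseteq K_b$. Its coefficient on $u_i(x)$ is therefore nonpositive for $x\ne a_i$ and nonnegative for $x\ne b_i$, and each agent's coefficients sum to zero. This gives the displayed expression.

The polyhedron in the statement contains $C_a$, so it has nonempty interior. Its interior misses every other $C_b$, so it lies in $C_a$. Taking closures gives equality.

It follows that $\varphi$ is constant and single-valued on each chamber of the arrangement of hyperplanes $\ker\ell^{st}$. Crossing a facet of $C_a$ at a point lying on only one of these hyperplanes leads to an adjacent alternative. Hence the inequalities of adjacent alternatives suffice to define $C_a$.

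Under the last hypothesis, we thus have $B_\lambda(u)\subseteq\varphi(u)$ for every $u$. Therefore $B_\lambda$ selects $a$ on $O_a$, and by closure on $C_a$. ∎

**Lemma 3.** *Let $Z$ be finite and let $\gamma_{zz'}=-\gamma_{z'z}$ be real numbers. Suppose that closed sets $(P_z)_{z\in Z}$ cover $\mathbb R^Z$, and that $g(z)-g(z')+\gamma_{zz'}\ge0$ for all $g\in P_z$ and all $z'$. Then $\gamma_{zz'}=c_z-c_{z'}$ for some vector $c$, and $P_z$ is the set where $z$ maximizes $g+c$.*

*Proof.* If the sum of $\gamma$ along a cycle of three indices were negative, we could choose $g$ violating all three inequalities of the cycle and very low elsewhere. It would belong to no $P_z$. By antisymmetry, all these sums vanish, which gives $c$. Now $P_z$ lies in the set where $z$ is a maximizer and contains the set where it is the only one. Closedness concludes. ∎

A specification of the utilities of some agents is *generic* if no $\ell^{st}$ vanishes identically after it is substituted. This excludes finitely many hyperplanes.

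Fix two agents $i,j$ and generic utilities $r$ for the others. Write $(f,g)=(u_i,u_j)$. The *slice* at $r$ consists of the polyhedra

$$Q_s=\{(f,g):(f,g,r)\in C_s\},\qquad s\in T,$$

where $T$ is the set of alternatives uniquely selected at some $(f,g,r)$. These polyhedra cover a dense set, hence the whole space. Within a slice, "selected" refers to members of $T$.

For distinct $s,t\in T$, the function $\ell^{st}(\cdot,\cdot,r)$ takes both signs, so it is nonconstant. Thus $s\in T$ is determined by $(s_i,s_j)$. We regard $T$ as a subset of $X\times Y$, where $X$ and $Y$ now denote the outcomes of $i$ and $j$ occurring in $T$. As in Lemma 2, the inequalities $\ell^{st}\ge0$ with $t\in T$ define $Q_s$. We may therefore take $f\in\mathbb R^X$ and $g\in\mathbb R^Y$.

The slice is *proper* if $s_i$ maximizes $f$ for every recession direction $(f,0)$ of every $Q_s$, and likewise for agent $j$. In that case, for fixed $g$, each difference $f(x)-f(s_i)$ is bounded above on $\{f:(f,g)\in Q_s\}$. In particular, agent $i$ obtains $x$ by valuing it highly enough. The same holds for $j$.

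**Lemma 4.** *In a proper slice, at least one of the following holds.*

*(a) $T=X\times Y$, and one of the two agents always receives an outcome maximizing her utility plus a fixed vector.*

*(b) There are $\lambda>0$ and constants $\kappa_s$ such that $Q_s$ is the set where $s$ maximizes $f(s_i)+\lambda g(s_j)+\kappa_s$ over $T$.*

*Proof.* **Step 1.** *Prices.*

Let $P_{xy}$ be the projection of $Q_{(x,y)}$ on $\mathbb R^Y$. For fixed $x$, these polyhedra cover $\mathbb R^Y$, by properness. The forms comparing alternatives with the same $x$ do not involve $f$. By Lemma 3, there are numbers $c_{xy}$ such that $P_{xy}$ is the set where $y$ attains

$$G_x(g)=\max_y\big(g(y)+c_{xy}\big).$$

Here $c_{xy}=-\infty$ when $(x,y)\notin T$.

Call $g$ *regular* if each $G_x$ has a unique maximizer $y_x$. At such a $g$, the alternatives selected for some $f$ are exactly the pairs $(x,y_x)$. The form comparing two of them involves $f$. Otherwise it would vanish for all utilities near $g$, although it is nonconstant. It can thus be normalized to

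$$f(x)-f(x')+\pi_{xx'}(g).$$

By Lemma 3, $(x,y_x)$ is selected exactly when these expressions are nonnegative for all $x'$, and

$$\pi_{xx'}+\pi_{x'x''}+\pi_{x''x}=0.\tag{1}$$

For regular $g\in P_{xy}$, it follows that

$$\pi_{xx'}(g)=\max\{f(x')-f(x):(f,g)\in Q_{(x,y)}\}.$$

The right side is the value of a parametric linear program and is finite on $P_{xy}$. It is therefore continuous on $P_{xy}$.

**Step 2.** *If $G_x-G_{x'}$ is nonconstant, then $\pi_{xx'}=\lambda_{xx'}(G_x-G_{x'})+\text{constant}$ on the regular set, with $\lambda_{xx'}\ge0$.*

Step 1 gives continuous extensions $E_y$ of $\pi_{xx'}$ to $P_{xy}$, and $E'_{y'}$ of $\pi_{xx'}=-\pi_{x'x}$ to $P_{x'y'}$. Say that $(y,y')$ *occurs* if it equals $(y_x,y_{x'})$ at some regular $g$. In that case $P_{xy}\cap P_{x'y'}$ is full-dimensional, and the expression in Lemma 2 gives

$$E_y=E'_{y'}=h_{yy'}\circ(G_x-G_{x'})\quad\text{on }P_{xy}\cap P_{x'y'},\tag{2}$$

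with $h_{yy'}$ affine and nondecreasing.

For $y$ compatible in $T$ with $x$ or $x'$, put $d(y)=c_{xy}-c_{x'y}\in[-\infty,+\infty]$. On $P_{xy}\cap P_{x'y'}$ we have $d(y')\le G_x-G_{x'}\le d(y)$. The function $d$ is nonconstant. Let $y^+$ maximize it and $y^-$ minimize it.

For real $\tau\in[d(y^-),d(y^+)]$, define

$$g^\tau(y)=-\max(c_{xy}-\tau,\ c_{x'y})$$

on the domain of $d$, and $g^\tau=0$ elsewhere. Then $G_x(g^\tau)=\tau$, attained exactly where $d\ge\tau$. Also $G_{x'}(g^\tau)=0$, attained exactly where $d\le\tau$. Consequently, every pair with $d(y)>d(y')$ occurs: take $\tau$ strictly between these values, raise $g^\tau$ slightly at $y$ and $y'$, and perturb to a regular point.

Put $h=h_{y^+y^-}$. Let $(y,y')$ occur, and let $\tau\in[d(y'),d(y)]$ be real. If $d(y)>d(y^-)$, then $(y,y^-)$ occurs, and (2) gives

$$h_{yy'}(\tau)=E_y(g^\tau)=E'_{y^-}(g^\tau)=h(\tau).$$

Otherwise $d(y')<d(y^+)$, so $(y^+,y')$ occurs and

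$$h_{yy'}(\tau)=E'_{y'}(g^\tau)=E_{y^+}(g^\tau)=h(\tau).$$

Thus $\pi_{xx'}=h\circ(G_x-G_{x'})$.

**Step 3.** *The slopes agree.*

Write $x\sim x'$ if $G_x-G_{x'}$ is constant. Then $y_x=y_{x'}$ at regular points, so $\pi_{xx'}$ is locally constant there. If there is only one equivalence class, (a) holds for agent $j$. Assume that there are several.

If $x\sim x'\not\sim x''$, differentiate (1) at a regular point with $y_x\ne y_{x''}$. This gives $\lambda_{xx''}=\lambda_{x'x''}$.

If $x,x',x''$ are pairwise inequivalent, (1) says that

$$(\lambda_{xx'}-\lambda_{xx''})G_x+(\lambda_{x'x''}-\lambda_{xx'})G_{x'}+(\lambda_{xx''}-\lambda_{x'x''})G_{x''}$$

is constant. The coefficients sum to zero. If exactly two were nonzero, two of the outcomes would be equivalent. If all were nonzero, the three gradients, which are coordinate vectors, would coincide at every regular point, with the same consequence. Hence all coefficients vanish.

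All slopes therefore equal one number $\lambda$. By (1), for all $x,x'$,

$$\pi_{xx'}=\lambda(G_x-G_{x'})+\kappa_x-\kappa_{x'}$$

for suitable constants $\kappa_x$. If $\lambda>0$, this gives (b) at regular points, and then everywhere by closure. If $\lambda=0$, agent $i$ always receives a maximizer of $f+\kappa$. Properness lets $j$ obtain any outcome for any fixed $f$, so $T=X\times Y$ and (a) holds. ∎

**Theorem 1.** *Let $S$ be symmetric. A solution satisfies Nonemptiness, Anonymity, Weak Unanimity, Continuity, Resolvability and Objective Expected Consistency if and only if it is the Bentham solution.*

*Proof.* By Anonymity, every slice is invariant under the exchange of its two agents.

**Step 1.** *Every slice is proper.*

The recession cones of the sets $Q_s$ are defined by the linear parts of the functions $\ell^{st}(\cdot,\cdot,r)$. They are closed and convex. They cover the space, since every ray meets some $Q_s$ in an unbounded set. The cone of $s$ contains all two-agent profiles unanimous for $s$, and its interior misses the other cones. These cones therefore define a two-agent solution $\psi$ on $T$ satisfying all six axioms.

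Suppose that $(f,0)$ is a recession direction of $Q_t$ and that $f(x)>f(t_i)$. For every $s=(x,y)\in T$, the inequality comparing $t$ with $s$ forces $w_i^{st}=0$. Since its linear part is nonzero, $y\ne t_j$ and $w_j^{st}>0$.

Hence $(x,t_j)\notin T$, and $\psi$ selects $s$ only when $g(y)\ge g(t_j)$. This contradicts Proposition 1 with the agents exchanged. The argument for directions $(0,g)$ is the same.

**Step 2.** *Adjacent alternatives are compared with equal weights.*

Let $a,b$ be adjacent. Choose $i$ with $w_i^{ab}>0$, and let $j$ be any other member of $D(a,b)$. A slice passing near the center of the ball in Lemma 2 meets both halves. In this slice, $Q_a\cap Q_b$ has codimension one.

In case (a) of Lemma 4, symmetry gives the stated property to both agents. Then $Q_a\cap Q_b$ satisfies one equation in $f$ and another in $g$, which is impossible.

Thus (b) holds, and $\lambda=w_j^{ab}/w_i^{ab}$. Exchanging $i$ and $j$ produces another common facet in the same slice, with the inverse ratio. Hence $\lambda=1/\lambda$, and $w_i^{ab}=w_j^{ab}$. Lemma 2 gives $\varphi=B$. ∎

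**Remark 1.** The *Subjective Expected Consistency* of Gonzalez and Pnevmatikos lets each agent mix with her own probability $p_i\in(0,1)$. On symmetric $S$, it is compatible with the common axioms exactly when $S=X^n$. Indeed, it forces $\varphi=B$. Mixing $u$ with the zero profile, and letting $p_j\to0$ for all $j\ne i$, shows that every selected alternative is best for each agent $i$. All combinations of outcomes must then be feasible. Conversely, $B$ satisfies the axiom on $X^n$.

### 3.3 Axiomatic characterization of Rawls solution

In this subsection, $S$ is symmetric and $\varphi$ satisfies the common axioms and Minimum Consistency. Separation is no longer available. Instead, we confine two agents' utilities to a small interval.

Fix $i\ne j$. For utilities $r$ of the other agents, put $V_s=\{(f,g):(f,g,r)\in O_s\}$.

**Lemma 5.** *For a dense set of $r$, every nonempty open interval $J$ contains a nonempty open interval $J'$ with the following properties. The alternatives $s$ for which $V_s$ contains a $J'$-valued pair are determined by $(s_i,s_j)$, and form a symmetric set $T\subseteq X\times X$. On $J'$-valued pairs, the closures of these sets $V_s$ define a solution on $T$ satisfying the common axioms and Minimum Consistency.*

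*Proof.* For each ball $W$ in a countable base of the $(f,g)$-space, the set of $r$ such that $W\times\{r\}$ meets $\bigcup_sO_s$ is open and dense. By Baire's theorem, $\bigcup_sV_s$ is dense for a dense set of $r$. Fix such an $r$.

Let $T(t)$ consist of those $s$ for which $V_s$ contains a pair with all values above $t$. This finite set decreases with $t$, so it equals a constant $T$ on some open interval $J'\subseteq J$. If $V_s$ contains a $J'$-valued pair, then $s\in T$.

Conversely, let $s\in T$, and let $(f,g)$ be $J'$-valued with unique maximizers $s_i,s_j$. Choose $t\in J'$ above all its values. Since $s\in T(t)$, the second part of Lemma 1(ii) gives $(f,g)\in V_s$. This proves Weak Unanimity, and shows that $(s_i,s_j)$ determines $s$.

Nonemptiness follows from density, and Continuity holds by construction. Resolvability holds because the sets $V_s$ are open and disjoint. Symmetry and Anonymity are inherited from $\varphi$. Finally, $O_s$ is closed under minima, because $(u+\delta)\wedge(v+\delta)=(u\wedge v)+\delta$ for every vector $\delta$. Hence $V_s$ and its closure are closed under minima. ∎

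**Theorem 2.** *Let $S$ be symmetric. A solution satisfies Nonemptiness, Anonymity, Weak Unanimity, Continuity, Resolvability and Minimum Consistency if and only if it is the lexical Rawls solution $L$.*

*Proof.* Fix $b\in S$. Call $k$ an *opponent* at $u$ if $b_k$ is not the unique maximizer of $u_k$. A *complaint* is a triple $(u,a,j)$ such that $u\in O_a$ and

$$u_j(a)<u_j(b),\qquad u_j(a)<u_k(b)\ \text{ for every opponent }k.$$

**Step 1.** *There is no complaint.*

Otherwise, take one with the fewest opponents. For each $k$, lower all outcomes other than $a_k,b_k$ below both. This preserves the complaint and creates no opponent. Now $j$ is not an opponent. By Weak Unanimity, some $i$ is one, and then

$$a_i\ne b_i,\qquad u_i(a)\ge u_i(b)>u_j(a).$$

Perturb the utilities $r$ of the remaining agents so that Lemma 5 applies. A small perturbation preserves the complaint and creates no opponent.

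Choose an open interval $J$ around $u_j(a)$ lying below $u_j(b)$ and below $u_k(b)$ for every opponent $k$. Take it so small that moving $u_j(a_j)$ within $J$ keeps the profile in $O_a$. Lemma 1(ii) yields the following property.

> (∗) If $f(a_i),f(b_i),g(a_j),g(b_j)\in J$, if $f(a_i)>f(b_i)$, and if all other values of $f$ and $g$ are low enough, then $(f,g,r)\in O_a$.

Let $J'$ and $T$ be given by Lemma 5. We claim that $(b_i,b_j)\in T$. By density, some $V_c$ contains a $J'$-valued pair with unique maximizers $b_i,b_j$. If $(c_i,c_j)\ne(b_i,b_j)$, one of the two agents strictly prefers $b$ to $c$, and her utility lies in $J$. She has a complaint with fewer opponents, since $i$ is no longer one. This proves the claim.

There is now a $J'$-valued pair $(f,g)$ in some $V_d$ such that

$$d_i\in\{a_i,b_i\},\qquad d_j=b_j,\qquad f(a_i)>f(b_i).$$

If $(a_i,b_j)\in T$, take a pair with unique maximizers $a_i,b_j$. Otherwise, apply Proposition 1 to the solution of Lemma 5, the alternative $(b_i,b_j)$ and the outcome $a_i$. Then perturb the resulting pair into the corresponding $V_d$.

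Lower all values of $f$ and $g$ except the four named in (∗). The profile remains in $O_d$ by Lemma 1(ii), and enters $O_a$ by (∗). Thus $d=a$, although $d_j=b_j\ne a_j$. This is a contradiction.

**Step 2.** *We have $\varphi=L$.*

Suppose that $u\in O_a$ and $a\notin L(u)$. Then some $b$ and some $j\in D(a,b)$ satisfy $u_j(a)<u_k(b)$ for all $k\in D(a,b)$. After lowering the outcomes other than $a_k,b_k$, all opponents belong to $D(a,b)$, so there is a complaint. Hence $L$ selects $a$ on $O_a$, and by closure on $C_a$. Thus $\varphi\subseteq L$.

For the reverse inclusion, we use the perturbation of Gonzalez and Pnevmatikos. If $a\in L(u)$, adding $\varepsilon$ to each $u_i(a_i)$ makes $a$ the only choice of $L$, hence of $\varphi$. Continuity gives $a\in\varphi(u)$. ∎

### 3.4 Axiomatic characterization of weighted Bentham solutions

We now allow arbitrary $S$ and strengthen two axioms. Put $M(u)=\{a:u\in K_a\}$.

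**Unanimity:** If $M(u)\ne\emptyset$, then $\varphi(u)\subseteq M(u)$.

**Exact Expected Consistency:** If $\varphi(u)\cap\varphi(v)\ne\emptyset$, then $\varphi(pu+(1-p)v)=\varphi(u)\cap\varphi(v)$ for all $p\in(0,1)$.

Both appear in Gonzalez and Pnevmatikos, the second in their introduction. Unanimity could not be one of our common axioms, since maximin violates it: it ties the utility vectors $(0,1)$ and $(0,0)$.

Two agents are *rivals* if some outcome of the first and some outcome of the second occur together in no alternative.

**Theorem 3.** *Suppose that the graph joining rivals is connected. A solution satisfies Nonemptiness, Unanimity, Continuity and Exact Expected Consistency if and only if it equals $B_\lambda$ for some positive weights $\lambda$.*

*Proof.* Each $B_\lambda$ satisfies the axioms. Conversely, the axioms imply Weak Unanimity. They also imply Resolvability, by mixing with a profile strictly unanimous for the selected alternative. Lemma 2 therefore applies.

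**Step 1.** *Slices are proper, and adjacent pairs have positive weights.*

If only agent $k$ has nonzero utilities, Unanimity gives her a best outcome. Since each $C_s$ is a polyhedral cone, it follows that, for fixed $u_{-k}$, her loss $\max u_k-u_k(s)$ is bounded over all $u_k$ and all $s\in\varphi(u)$. Thus every slice is proper and uses all outcomes of its two agents.

Let $a\in\varphi(u)$, and let $e$ be the profile equal to $1$ at $(k,a_k)$ and to $0$ elsewhere. For $t>0$, exactness and homogeneity give

$$\varphi(u+te)=\varphi(u)\cap\varphi(e)\subseteq\{s:s_k=a_k\}.\tag{3}$$

If $a,b$ were adjacent with $w_k^{ab}=0$ for some $k\in D(a,b)$, a small such change at the center of their ball would leave $b$ selected, contrary to (3).

**Step 2.** *Prices are continuous.*

Fix $k$. Let $\mathcal H$ be the arrangement, in the space of $q=u_{-k}$, of the kernels of those forms $\ell^{st}$ which do not involve $u_k$.

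For generic $q$ and $z\in X_k$, some alternative $s^z$ giving $z$ to $k$ is selected for some $u_k$. It is the unique $s$ with $s_k=z$ such that $\ell^{st}(q)>0$ for every other $t$ with $t_k=z$.

For $z\ne z'$, the form comparing $s^z$ and $s^{z'}$ involves $u_k$, since otherwise its sign would exclude one of them. Writing $w$ for its weights, normalize it to $u_k(z)-u_k(z')+\pi_{zz'}(q)$, where

$$\pi_{zz'}(q)=\sum_{m\in D(s^z,s^{z'})\setminus\{k\}}\frac{w_m}{w_k}\big(u_m(s^z)-u_m(s^{z'})\big).\tag{4}$$

By Lemma 3, $\pi_{zz'}=c_z-c_{z'}$ for some vector $c=c(q)$, and $s^z$ is selected exactly when $z$ maximizes $u_k+c$. Taking $u_k$ very low outside $\{z,z'\}$ shows that $s^z$ and $s^{z'}$ are adjacent.

The functions $\pi_{zz'}$ are linear on each chamber of $\mathcal H$. Suppose that two chambers gave different limits at a point $q$. The corresponding vectors $c,c'$ would have a nonconstant difference. For some $u_k$, the vectors $u_k+c$ and $u_k+c'$ would then have different unique maximizers $z,z'$. By Continuity, both outcomes would be given to $k$ by alternatives selected at $(u_k,q)$, even after a small increase of $u_k(z)$. This contradicts (3).

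Hence each $\pi_{zz'}$ extends to a continuous piecewise linear function, which is Lipschitz.

**Step 3.** *Rivals have a fixed ratio of weights.*

Let $z\in X_k$ and $y\in X_j$ be incompatible. Every slice of $(k,j)$ falls under Lemma 4(b), with some ratio $\lambda(r)$. Let $\mathbf 1_y$ be the indicator function of $y$. As $t\to\infty$, the quotient $\pi_{z'z}(t\mathbf 1_y,r)/t$ tends to $\lambda(r)$ if $(z',y)\in T$, and to $0$ otherwise. Therefore

$$\lambda(r)=\max_{z'\ne z}\lim_{t\to\infty}\frac{\pi_{z'z}(t\mathbf 1_y,r)}{t}.$$

By the Lipschitz property, this number does not depend on $r$. Call it $\rho_{kj}$. Taking a slice through the ball of an adjacent pair shows that $w_j^{ab}/w_k^{ab}=\rho_{kj}$ whenever $k,j\in D(a,b)$.

**Step 4.** *The ratios come from one weight vector.*

We add agents along a spanning tree of the rivalry graph, starting with a single agent. Suppose that positive weights have been defined on $A\subseteq N$, and that $w^{ab}$ is proportional to $\lambda$ on $A\cap D(a,b)$ for every adjacent pair. Let $j\notin A$ be a rival of $k\in A$, and set $\lambda_j=\lambda_k\rho_{kj}$.

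Take adjacent $a,b$ with $i,j\in D(a,b)$ and $i\in A$. We must prove that

$$w_i^{ab}/w_j^{ab}=\lambda_i/\lambda_j.\tag{5}$$

This is immediate if $k\in D(a,b)$. Otherwise $H=\ker\ell^{ab}$ belongs to $\mathcal H$.

Call $q\in H$ *simple* if it lies on no other hyperplane of $\mathcal H$. Say that $z\in X_k$ *switches* at a simple point if $s^z$ differs on its two sides. Taking $u_k(z)$ large shows that the two values of $s^z$ are then adjacent, with a form proportional to $\ell^{ab}$. Since all weights are positive, they differ exactly on $D(a,b)$, where they agree with $a$ and $b$ respectively.

Suppose that, at some simple point, $z$ switches and $z'$ does not. For $m\in\{i,j\}$, the induction hypothesis and Step 3 show that the $u_m$-part of (4) is

$$\frac{\lambda_m}{\lambda_k}\big(u_m(s^z)-u_m(s^{z'})\big).$$

The difference between the two linear pieces of $\pi_{zz'}$ thus has $u_m$-part $(\lambda_m/\lambda_k)(u_m(a)-u_m(b))$. By continuity, this difference vanishes on $H$, so it is a multiple of $\ell^{ab}$. This proves (5).

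It remains to exclude the case where, at each simple point, all outcomes switch or none does. By adjacency, $a_k$ switches at some simple $q$. Choose incompatible outcomes $z\in X_k$ and $y\in X_j$. Since $z$ also switches at $q$, we have $y\notin\{a_j,b_j\}$.

Obtain $q_t$ from $q$ by adding $t$ to $u_j(y)$. It lies on $H$ and is simple for all but finitely many $t$. The forms determining $s^z$ do not involve $u_j(y)$. Hence $z$ still switches at each simple $q_t$, and so do all outcomes of $k$.

Consequently, at generic points near such a $q_t$, agent $j$ receives $a_j$ or $b_j$, whatever $u_k$ is. Fix $u_k=0$. By Continuity, some alternative selected at $(0,q_t)$ denies $y$ to $j$, for arbitrarily large $t$. This contradicts the bound on her loss in Step 1.

Thus (5) holds and the induction reaches $N$. Lemma 2 gives $\varphi=B_\lambda$. ∎

### 3.5 Independence of the axioms

No axiom can be removed from Theorem 1 or Theorem 2. Each solution below satisfies all the remaining axioms. The public problems have at least two outcomes.

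| Omitted axiom | Problem | Solution |
|---|---|---|
| Nonemptiness | public | $M$ |
| Anonymity | public | the best alternatives of agent 1 |
| Weak Unanimity | public | one fixed alternative |
| Continuity | public | the first element of $B$ (resp. $L$) in a fixed order |
| Resolvability | two agents, one object | give it to any agent who weakly wants it; withhold it when both weakly prefer not to have it |
| Consistency | public | $L$ (resp. $B$) |

We finally show that connectedness cannot be omitted from Theorem 3. Let $m$ identical objects be available, with $2\le m<n$. Each agent receives one object or none, so alternatives are sets $A\subseteq N$ with $|A|\le m$. No two agents are rivals. Put $\theta_i=u_i(1)-u_i(0)$ and $P=\{i:\theta_i>0\}$.

Let $\omega$ be a real function on $m$-subsets with the exchange property of valuated matroids (Dress and Wenzel, 1992): for $A\ne A'$, there are $i\in A\setminus A'$ and $j\in A'\setminus A$ such that

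$$\omega(A)+\omega(A')\le\omega(A-i+j)+\omega(A'+i-j).$$

If $|P|<m$, put $\Phi_\omega(u)=M(u)$. Otherwise, let $\Phi_\omega(u)$ consist of the $m$-subsets of $P$ maximizing $e^{\omega(A)}\prod_{i\in A}\theta_i$.

**Proposition 2.** *Each $\Phi_\omega$ satisfies the four axioms of Theorem 3. For $n=4$ and $m=2$, one of these solutions respects cyclic relabelings of the agents and differs from every $B_\lambda$.*

*Proof.* Nonemptiness is clear. Unanimity holds because $M(u)\ne\emptyset$ exactly when $|P|\le m$, and then $\Phi_\omega(u)=M(u)$.

Suppose that no single swap improves an $m$-set $A\subseteq P$, and let $A'\ne A$ be a maximizer. The exchange property gives a maximizer one swap closer to $A$. Hence $A$ is a maximizer, and any two maximizers are joined by swaps through maximizers.

It follows that $C_A=K_A$ when $|A|<m$, while for $|A|=m$ the set $C_A$ is defined by

$$\theta_i\ge0,\qquad\theta_i\ge e^{\omega(A-i+j)-\omega(A)}\theta_j\qquad(i\in A,\ j\notin A).\tag{6}$$

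All these sets are closed and convex.

For exactness, let $\theta$ be a strict mixture of $\theta',\theta''$, both selecting $A$. Let $A'$ be selected at $\theta$. Any inequality defining $C_A$ which is tight at $\theta$ is tight at both endpoints.

If $\theta$ has fewer than $m$ positive coordinates, then $|A|<m$ or some member of $A$ has zero gain. In either case, $\theta'$ and $\theta''$ are nonnegative on $A$ and nonpositive elsewhere. They therefore vanish wherever $\theta$ does. Since $A'$ differs from $A$ only at such coordinates, it is selected at both endpoints.

Otherwise, by following swaps, it suffices to treat $A'=A-i+j$. The corresponding inequality in (6) is tight at $\theta'$. If $\theta'$ is positive on $A$, then $A'$ ties with $A$ there. If not, (6) makes $\theta'$ nonpositive outside $A$, so $\theta'_i=\theta'_j=0$ and $A'$ is again selected. The same applies to $\theta''$.

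For the example, let $\omega=-1$ on $\{1,3\}$ and $\{2,4\}$, and $\omega=0$ elsewhere. This function is invariant under the cycle $(1\,2\,3\,4)$. The exchange property is trivial for overlapping pairs, and any two disjoint pairs can be swapped into two pairs of value zero.

At $\theta=(1,1,10,0)$, only $\{2,3\}$ is selected. At $\theta=(1,1,0,10)$, only $\{1,4\}$ is selected. For $B_\lambda$, the first choice requires $\lambda_2>\lambda_1$ and the second requires $\lambda_1>\lambda_2$. ∎

The proofs of Gonzalez and Pnevmatikos use only cyclic permutations. Proposition 2 shows that, with private consumption, these no longer suffice to obtain the Bentham solution.

## 4 Conclusion

In every finite symmetric allocation problem with unrestricted utilities over personal outcomes, the five common axioms turn expected utility into the Bentham solution and worst-case evaluation into the closure of leximin. Without symmetry, Unanimity and exact consistency, together with Nonemptiness and Continuity, still give weighted utilitarianism when conflicts connect the agents.

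Two questions remain open here. The proofs raise and lower utilities freely, so they do not cover domains restricted to monotone or concave utilities. We also have no egalitarian counterpart of Theorem 3, which would reach marriage and roommate problems.
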